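\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,shuffle}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Vp}{\mathcal{V}^p}
\newcommand{\EWS}{S_{\mathbb{A}}(X;\theta)}

\title{A Short Proof of the Structure Theorem for the\\ Exponentially Weighted Signature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the structure theorem of Bloch, Walker, Mouterde, Morley, Cohen and Lyons for the exponentially weighted signature (EWS). The theorem identifies the EWS with the signature of a re-weighted path, and asserts a shuffle identity, a modified Chen identity and universality. Every identity comes from one elementary lemma: a path in a graded algebra is determined by its initial value and its first-order steps. The lemma also shows that, on all intervals at once, the EWS is the signature of a single path followed by an automorphism. We assume no theorem about signatures, and need neither Fubini's theorem nor smooth approximation. One argument covers all Banach-valued paths of finite $p$-variation with $1\leq p<2$, and yields the linear controlled differential equation of the EWS as well.
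\end{abstract}

\section{Introduction}

The exponentially weighted signature (EWS) of \citet{bloch} is a common extension of the path signature and of state-space models. It consists of the iterated integrals of a path in which an increment at time $u$, seen from a horizon $t$, carries the weight $e^{-(\theta_t-\theta_u)A}$, for an operator $A$ and a clock $\theta$. Its use as a sequence model rests on their structure theorem. Products of its coordinates are linear in deeper coordinates, its values on adjacent intervals combine associatively, and its linear readouts are universal.

The original proof handles these properties by different means. The shuffle identity and the continuity needed for universality are imported from signature theory, through a re-weighted path. That path changes with the horizon, so the modified Chen identity is proved separately. For $p=1$ the simplex of integration is split and Fubini's theorem is applied. For $1<p<2$ the path is approximated by smoother ones in a weaker topology, in which the clock is assumed to be continuous.

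Two observations shorten this. First, the weight factors as $e^{-\theta_tA}e^{\theta_uA}$. The second factor can be absorbed into a path that does not involve the horizon, and the first acts on the tensor algebra as an automorphism. Second, none of the identities requires an iterated integral to be expanded. In each case the two sides, as functions of the upper limit of integration, start at the same point and take the same first-order step over a short interval. A telescoping sum then shows that they are equal.

\paragraph{Contributions}
\begin{enumerate}[leftmargin=1.5em]\setlength\itemsep{0pt}
\item The EWS is factorised through the signature of one path that is independent of the interval (Proposition~\ref{prop:factor}). The modified Chen identity becomes the image of the classical one under an automorphism.
\item The structure theorem (Theorem~\ref{thm:structure}) is proved in the full generality of the appendix of \citet{bloch}, with no continuity assumption on the clock as a map in parts (i) and (ii). The factorisation, the classical Chen identity and the shuffle identity are all derived from Lemma~\ref{lem:unique}.
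\item The same lemma gives existence and uniqueness for the linear controlled differential equation (CDE) of the EWS in one step (Proposition~\ref{prop:cde}).
\end{enumerate}

\paragraph{Related work}
Theorem~\ref{thm:structure} and Proposition~\ref{prop:cde} are due to \citet[Theorem~1 and Proposition~1]{bloch}. For a positive diagonal generator and the time clock, the re-weighted path, the two identities and universality appear earlier in \citet[Sections~3.3 and~4]{efm}. Splitting the exponential is the classical variation of constants. \citet[Appendix~C.3]{bloch} use it to derive the CDE, but do not treat the remaining factor as a signature. The same splitting is noted for discrete increments and a nilpotent generator in \citet{pascal}, and \citet{volterra} relate the Volterra signature with exponential kernels to the classical signature.

Our tools also have classical sources. Describing a solution by its Euler steps is the approach of \citet[Definition~2.1]{davie}, and the induction in Lemma~\ref{lem:unique} is the one behind uniqueness in the extension theorem of \citet{lyons98}. For the signature, the two identities go back to \citet{chen} and \citet{ree}. Deducing such properties from the differential equation of the signature is a standard method \citep{fv,cs}. The coproduct form of the shuffle identity is in \citet{reutenauer}, and its proof by uniqueness of solutions is folklore for smooth paths. The Stone--Weierstrass step is the usual one, which \citet{bloch} also take. What we add is the reduction of the whole theorem to these few steps.

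\paragraph{Background}
Fix $1\leq p<2$ and real Banach spaces $V$ and $W$. For a Banach space $E$, let $\Vp(E)$ be the Banach space of continuous paths $f\colon[0,T]\to E$ of finite $p$-variation, with norm $\|f\|_{\Vp}=\|f\|_\infty+\|f\|_{p,[0,T]}$. We use the same notation on subintervals. The tensor algebra is $T((W))=\prod_{n\geq0}W^{\otimes n}$, with the norms of Appendix~\ref{app:tensor}. A \emph{linear functional} on it is a finite sum $x\mapsto\sum_n\langle\phi_n,x^{(n)}\rangle$ with $\phi_n\in(W^{\otimes n})^\star$. The signature of $Y\in\Vp(W)$ is given by the Young integrals
\[
S(Y)^{(0)}_{s,\tau}=1,\qquad S(Y)^{(n)}_{s,\tau}=\int_s^\tau S(Y)^{(n-1)}_{s,u}\otimes dY_u .
\]
The main text of \citet{bloch} treats $p=1$, $V=\R^d$ and $W=\R^m$.

\section{The Exponentially Weighted Signature}\label{sec:ews}

\begin{definition}[Clock]
A clock assigns to each $X\in\Vp(V)$ a path $\theta(X)\in\Vp(\R)$ whose value $\theta_t=\theta(X)_t$ depends only on $X|_{[0,t]}$. It is \emph{continuous} if it is continuous as a map $\Vp(V)\to\Vp(\R)$.
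\end{definition}

\begin{definition}[EWS]
Let $\mathbb{A}=(A,B)$ with $A\in L(W,W)$ and $B\in L(V,W)$ bounded, let $\theta$ be a clock and let $X\in\Vp(V)$. Given $[s,t]\subseteq[0,T]$, put $K_u=e^{-(\theta_t-\theta_u)A}B$ and
\begin{equation}\label{eq:ews}
I^{(0)}_\tau=1,\qquad I^{(n)}_\tau=\int_s^\tau I^{(n-1)}_u\otimes K_u\,dX_u,\qquad\tau\in[s,t].
\end{equation}
The EWS is the terminal value $\EWS_{s,t}=I_t\in T((W))$. Its depth $n$ is thus the iterated Young integral $\int_{s<t_1<\dots<t_n<t}K_{t_1}dX_{t_1}\otimes\dots\otimes K_{t_n}dX_{t_n}$.
\end{definition}

For $r\in\R$, let $D_A^r$ act on $W^{\otimes n}$ as $(e^{-rA})^{\otimes n}$. These flow operators are algebra automorphisms of $T((W))$, and $D_A^{r}D_A^{r'}=D_A^{r+r'}$. Let $\Lambda_A$ act on $W^{\otimes n}$ as the sum of the $n$ commuting operators that apply $A$ to one factor, so that $D_A^r=e^{-r\Lambda_A}$ at each depth. We use the two paths
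\begin{equation}\label{eq:paths}
Z^{[t]}_\tau=\int_s^\tau e^{-(\theta_t-\theta_u)A}B\,dX_u,\qquad Y_\tau=\int_0^\tau e^{\theta_uA}B\,dX_u .
\end{equation}
The first is the re-weighted path of \citet{bloch}. The second depends on neither $s$ nor $t$.

\begin{proposition}[Factorisation -- Appendix~\ref{app:factor}]\label{prop:factor}
For all $0\leq s\leq t\leq T$,
\[
\EWS_{s,t}=S(Z^{[t]})_{s,t}=D_A^{\theta_t}S(Y)_{s,t}.
\]
\end{proposition}

\begin{proposition}[Linear CDE form -- Appendix~\ref{app:cde}]\label{prop:cde}
Among paths $U\colon[s,T]\to T((W))$ with each depth in $\Vp$, the equation
\begin{equation}\label{eq:cde}
dU_t=-\Lambda_AU_t\,d\theta_t+U_t\otimes B\,dX_t,\qquad U_s=1,
\end{equation}
has exactly one solution, namely $U_t=\EWS_{s,t}$.
\end{proposition}

\begin{theorem}[Structure -- Appendices~\ref{app:factor}, \ref{app:algebra} and~\ref{app:universal}]\label{thm:structure}
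The following hold for every clock $\theta$ and all $0\leq s\leq u\leq t\leq T$.
\begin{enumerate}[leftmargin=2em,label=\textup{(\roman*)}]
\item $\EWS_{s,t}=S(Z^{[t]})_{s,t}$. Moreover, for $\phi\in(W^{\otimes k})^\star$ and $\psi\in(W^{\otimes l})^\star$,
\begin{equation}\label{eq:shuffle}
\big\langle\phi,\EWS^{(k)}_{s,t}\big\rangle\big\langle\psi,\EWS^{(l)}_{s,t}\big\rangle=\big\langle\phi\shuffle\psi,\EWS^{(k+l)}_{s,t}\big\rangle .
\end{equation}
\item $\EWS_{s,t}=D_A^{\theta_t-\theta_u}\big(\EWS_{s,u}\big)\otimes\EWS_{u,t}$.
\item Suppose that $\theta$ is continuous and $\mathcal{K}\subset\Vp(V)$ is compact. Linear functionals of $\EWS_{0,T}$ are then continuous in $X$, and they approximate uniformly every continuous $F\colon\mathcal{K}\to\R$ that depends on $X$ only through $\EWS_{0,T}$.
\end{enumerate}
\end{theorem}

The moving horizon is therefore no obstacle to using the classical Chen identity, since (ii) is that identity for $Y$ with $D_A^{\theta_t}$ applied to both sides. Table~\ref{tab:compare} lists what each proof uses.

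\begin{table}[ht]
\centering\small
\caption{\small Ingredients of the two proofs. Both also use Young integration and, for (iii), the Hahn--Banach and Stone--Weierstrass theorems.}
\label{tab:compare}
\smallskip
\begin{tabular}{@{}lp{0.52\linewidth}l@{}}
\toprule
Step & \citet{bloch} & Here\\
\midrule
Shuffle identity & Cited shuffle theorem for signatures & Lemma~\ref{lem:unique}\\
Chen identity, $p=1$ & Splitting of the simplex, Fubini's theorem & Lemma~\ref{lem:unique}\\
Chen identity, $1<p<2$ & Smooth approximation in $p'$-variation for $p'>p$, continuity of the clock and of the signature in that topology & No extra step\\
Continuity in (iii) & Cited continuity theorem for signatures & Lemma~\ref{lem:operations}\\
Linear CDE & Integral recursion, chain and product rules, truncation, cited well-posedness of linear CDEs & Lemma~\ref{lem:unique}\\
\bottomrule
\end{tabular}
\end{table}

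\section{Conclusions}

The EWS is the signature of a fixed path, transformed by an automorphism that moves with the clock. Its algebraic identities and its dynamics can be checked on one short interval, to first order, and universality then follows from continuity and the Stone--Weierstrass theorem. Appendix~\ref{app:limitations} describes the scope of the argument.

\appendix

\bigskip\noindent
After a note on scope, Appendix~\ref{app:background} fixes the tensor conventions and records the facts about Young integrals that we use. Appendix~\ref{app:ews} proves the results of Section~\ref{sec:ews}.

\section{Limitations}\label{app:limitations}

As in \citet{bloch}, paths are continuous, the time interval is finite and the generator is bounded. The argument discards products of two increments, which is why it needs $p<2$. It does not address the rough and infinite-horizon setting that \citet{efm} treat for diagonal generators.

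\section{Background}\label{app:background}

\subsection{The tensor algebra}\label{app:tensor}

The powers $W^{\otimes n}$, with $W^{\otimes0}=\R$, are completed in norms satisfying the assumptions of \citet{bloch}. Permutations of factors are isometries, and a tensor product of vectors, of functionals or of operators has norm at most the product of their norms. For $w_1,\dots,w_n\in W$ and $J\subseteq\{1,\dots,n\}$, write $w_J$ for the tensor product of the $w_j$ with $j\in J$, in increasing order, with $w_\emptyset=1$. The shuffle of $\phi\in(W^{\otimes k})^\star$ and $\psi\in(W^{\otimes l})^\star$ is the bounded functional defined by
\begin{equation}\label{eq:shuffle-def}
\langle\phi\shuffle\psi,\,w_1\otimes\dots\otimes w_{k+l}\rangle=\sum_{|J|=k}\langle\phi,w_J\rangle\langle\psi,w_{J^c}\rangle .
\end{equation}

\subsection{Paths and integration}\label{app:paths}

Throughout, $[a,b]$ is a variable subinterval and $\delta f=f_b-f_a$. We quote two facts about $f\in\Vp(E)$. The function $(a,b)\mapsto\|f\|^p_{p,[a,b]}$ is continuous, superadditive and zero when $a=b$ \citep[Proposition~5.8]{fv}. For $H\in\Vp(L(E,E'))$, the integral $\int H\,df$ exists as a limit of Riemann sums, and
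\begin{equation}\label{eq:young}
\Big\|\int_a^bH\,df-H_a\,\delta f\Big\|\leq C_p\|H\|_{p,[a,b]}\|f\|_{p,[a,b]}
\end{equation}
(\citealp{young}; \citealp[Theorem~1.16]{lcl}). The next lemma shows in particular that (\ref{eq:ews}) and (\ref{eq:paths}) define paths in $\Vp$.

\begin{lemma}\label{lem:operations}
Pointwise bounded bilinear products, pointwise exponentials of operators and indefinite Young integrals are continuous operations between the spaces $\Vp$.
\end{lemma}

\begin{proof}
For a product of norm at most one, $\delta(fg)=(\delta f)g_b+f_a\,\delta g$ gives $\|fg\|_{\Vp}\leq\|f\|_{\Vp}\|g\|_{\Vp}$. Hence $\Vp(L(E,E))$ is a Banach algebra, in which the exponential series converges uniformly on bounded sets. By (\ref{eq:young}), $\|\int_a^bH\,df\|\leq(1+C_p)\|H\|_{\Vp}\|f\|_{p,[a,b]}$. Summing $p$-th powers over a partition shows that the indefinite integral is a bounded bilinear map into $\Vp$.
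\end{proof}

For quantities $R$ and $R'$ that depend on $[a,b]$, write
\[
R\approx R'\qquad\text{if}\qquad\sum_{[a,b]\in\mathcal{P}}\|R-R'\|\to0
\]
as the mesh of the partition $\mathcal{P}$ of the time interval tends to zero. This equivalence relation passes to subintervals. It is preserved by sums, and by linear maps that are bounded uniformly in $[a,b]$. Telescoping shows that
\begin{equation}\label{eq:telescope}
\delta f\approx0\quad\Longrightarrow\quad f\text{ is constant}.
\end{equation}
Since $p<2$, every $f\in\Vp$ satisfies $\sum_{\mathcal{P}}\|f\|^2_{p,[a,b]}\leq\|f\|^p_{\Vp}\max_{\mathcal{P}}\|f\|^{2-p}_{p,[a,b]}\to0$. With $2xy\leq x^2+y^2$ and (\ref{eq:young}), this gives, for $f,g,H\in\Vp$,
\begin{equation}\label{eq:rules}
\|\delta f\|\,\|\delta g\|\approx0,\qquad\int_a^bH\,df\approx H_a\,\delta f .
\end{equation}

\section{The EWS}\label{app:ews}

\subsection{The uniqueness lemma}

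Let $\mathcal{T}=\prod_{n\geq0}\mathcal{T}_n$ be a unital graded algebra, such as $T((W))$, whose depths $\mathcal{T}_n$ are normed spaces with bounded products $\mathcal{T}_k\times\mathcal{T}_l\to\mathcal{T}_{k+l}$. In $\mathcal{T}$ we read $\approx$ depth by depth. Given $z=z_{a,b}\in\mathcal{T}_1$, we say that a path $U$ in $\mathcal{T}$, bounded at each depth, \emph{has step $z$} if
\[
U_b\approx U_a(1+z).
\]
By (\ref{eq:rules}), the signature $\tau\mapsto S(f)_{s,\tau}$ of any $f\in\Vp(W)$ has step $\delta f$.

\begin{lemma}\label{lem:unique}
Two paths with the same step and the same initial value are equal.
\end{lemma}

\begin{proof}
Their difference $N$ starts at zero and satisfies $\delta N^{(n)}\approx N^{(n-1)}_az$, where $N^{(-1)}=0$. If $N^{(n-1)}$ vanishes identically, then so does $N^{(n)}$ by (\ref{eq:telescope}).
\end{proof}

\subsection{The factorisation}\label{app:factor}

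\begin{proof}[Proof of Proposition~\ref{prop:factor}]
Fix $[s,t]$ and put $z=\delta Z^{[t]}$. By (\ref{eq:paths}) and (\ref{eq:rules}),
\[
K_a\,\delta X\approx z=e^{-\theta_tA}\,\delta Y .
\]
As functions of $\tau\in[s,t]$, the paths $I_\tau$, $S(Z^{[t]})_{s,\tau}$ and $D_A^{\theta_t}S(Y)_{s,\tau}$ have these three quantities as their respective steps. This is (\ref{eq:rules}) for the first two, and the third is the image of $S(Y)_{s,\tau}$ under a fixed homomorphism. All three therefore have step $z$ and start at $1$. Apply Lemma~\ref{lem:unique} and set $\tau=t$.
\end{proof}

\subsection{Algebraic properties}\label{app:algebra}

\begin{proof}[Proof of Theorem~\ref{thm:structure}\textup{(i)}]
The first claim is part of Proposition~\ref{prop:factor}. For (\ref{eq:shuffle}) we use two commuting copies of the tensor algebra. Let $\mathcal{T}=\prod_{k,l\geq0}W^{k,l}$, where $W^{k,l}$ is a copy of $W^{\otimes(k+l)}$ placed at depth $k+l$. For $x,y\in T((W))$, let $x\boxtimes y\in\mathcal{T}$ have components $x^{(k)}\otimes y^{(l)}$. Define the product of $\mathcal{T}$, and a unital homomorphism $\Delta\colon T((W))\to\mathcal{T}$, by
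\begin{gather*}
(x\boxtimes y)(x'\boxtimes y')=(x\otimes x')\boxtimes(y\otimes y'),\\
\Delta(w_1\otimes\dots\otimes w_n)=\prod_{j=1}^n(w_j\boxtimes1+1\boxtimes w_j)=\sum_Jw_J\boxtimes w_{J^c}.
\end{gather*}
At each depth both are finite sums of tensor products and permutations of factors, so they are bounded and extend to the completions.

The path $I$ has step $z=\delta Z^{[t]}$, so $\Delta I$ has step $\Delta z$. So does $I\boxtimes I$, because
\[
I_b\boxtimes I_b\approx(I_a\boxtimes I_a)\big((1+z)\boxtimes(1+z)\big)=(I_a\boxtimes I_a)(1+\Delta z+z\boxtimes z)
\]
and $z\boxtimes z\approx0$ by (\ref{eq:rules}). Both paths start at the unit, and Lemma~\ref{lem:unique} gives $I_t\boxtimes I_t=\Delta I_t$. Applying $\phi\otimes\psi$ to the component in $W^{k,l}$ gives (\ref{eq:shuffle}), by (\ref{eq:shuffle-def}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}\textup{(ii)}]
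For $\tau\in[u,t]$, the paths $S(Y)_{s,\tau}$ and $S(Y)_{s,u}\otimes S(Y)_{u,\tau}$ both have step $\delta Y$. They agree at $\tau=u$, and hence at $\tau=t$ by Lemma~\ref{lem:unique}. Applying $D_A^{\theta_t}$ gives
\[
D_A^{\theta_t}S(Y)_{s,t}=D_A^{\theta_t-\theta_u}\big(D_A^{\theta_u}S(Y)_{s,u}\big)\otimes D_A^{\theta_t}S(Y)_{u,t},
\]
which is (ii) by Proposition~\ref{prop:factor}.
\end{proof}

\subsection{Universal approximation}\label{app:universal}

We use the Stone--Weierstrass theorem in the following form \citep{rudin}: an algebra of continuous real functions on a compact Hausdorff space that contains the constants and separates points is uniformly dense among all continuous real functions.

\begin{proof}[Proof of Theorem~\ref{thm:structure}\textup{(iii)}]
Put $\Phi(X)=\EWS_{0,T}$. By (\ref{eq:ews}), each depth of $I$ is built from $X-X_0$ and $\theta-\theta_T$ by finitely many operations of Lemma~\ref{lem:operations}. Thus $\Phi$ is continuous into $T((W))$ with the product topology, and $\Phi(\mathcal{K})$ is compact and Hausdorff. By assumption $F=\tilde F\circ\Phi$ for some $\tilde F\colon\Phi(\mathcal{K})\to\R$. This function is continuous, since $\tilde F^{-1}(C)=\Phi(F^{-1}(C))$ is compact for every closed $C\subseteq\R$.

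On $\Phi(\mathcal{K})$ the linear functionals are continuous and include the constants. They separate points by the Hahn--Banach theorem, and they are closed under products by (\ref{eq:shuffle}). They therefore approximate $\tilde F$ uniformly, and composing with $\Phi$ proves the claim.
\end{proof}

\subsection{The linear CDE form}\label{app:cde}

This subsection is not needed for Theorem~\ref{thm:structure}.

\begin{proof}[Proof of Proposition~\ref{prop:cde}]
Let $U$ have each depth in $\Vp$, with $U_s=1$. By (\ref{eq:telescope}) and (\ref{eq:rules}), $U$ solves the integral form of (\ref{eq:cde}) if and only if
\[
R:=\delta U+\Lambda_AU_a\,\delta\theta-U_a\otimes B\,\delta X\approx0 .
\]
Put $G_\tau=D_A^{-\theta_\tau}U_\tau$. At each depth $e^{\delta\theta\,\Lambda_A}=\mathrm{id}+\delta\theta\,\Lambda_A+O(|\delta\theta|^2)$, so (\ref{eq:rules}) gives
\[
D_A^{\theta_a}\big(G_b-G_a\otimes(1+\delta Y)\big)=e^{\delta\theta\,\Lambda_A}U_b-U_a\otimes\big(1+e^{-\theta_aA}\delta Y\big)\approx R .
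\]
The operators $D_A^{\pm\theta_a}$ are uniformly bounded at each depth. Hence $U$ is a solution if and only if $G$ has step $\delta Y$. Since $G_s=1$, Lemma~\ref{lem:unique} makes this equivalent to $U_\tau=D_A^{\theta_\tau}S(Y)_{s,\tau}$ for all $\tau$. This path has each depth in $\Vp$ by Lemma~\ref{lem:operations}, and it is the EWS by Proposition~\ref{prop:factor}.
\end{proof}

\end{document}
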